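# A Short Proof That Sets Minimizing Expansion Error Are Homogeneous

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Defending Against Backdoor Attacks Using Ensembles of Weak Learners* rests on a separation theorem: if clean and poisoned data are incompatible, a set of minimum self-expansion error contains only one kind. We prove this theorem, exactly as stated, by computing the expansion error of a two-element set. The proof takes a few lines and uses no lemma. It also reveals that the stated hypotheses cannot hold on a training set containing both kinds of data. We therefore give a second short proof, based on leave-one-out losses, which establishes separation under hypotheses that mixed training sets can satisfy.

## 1 Overview

A backdoor attack hides a few corrupted samples in a training set, and a natural defense is to filter them out before training. Anonymous (n.d.), hereafter *the source paper*, scores each subset of the data by its **self-expansion error**: the average loss on that subset of a model fit to a random part of it. Its main result, Theorem 4.5, says that a subset with the lowest score never mixes primary (clean) and noise (poisoned) samples.

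The original proof has two stages. A lemma first transfers incompatibility to all smaller subsampling rates, using two nested subsamples and a rounded intermediate rate. The main argument then conditions on one part of a subsample, splits into cases according to the rate induced on the other part, and applies Jensen's inequality.

**Techniques** We replace both stages with a calculation on **one primary sample and one noise sample**. Incompatibility says that training on either sample raises the loss on the other. Convexity of the pair's expansion error says that, on average, it does not. This contradiction proves the theorem for every rate and every minimizer.

**Satisfiable Hypotheses** The calculation rules out all mixed sets, so the theorem as stated is vacuous on poisoned data. The underlying idea can be repaired by asking for convexity only on homogeneous sets and subsampling without replacement. In that setting we prove separation by averaging a single inequality between **leave-one-out losses**, again without the transfer lemma. Two examples show that the repaired hypotheses are satisfiable and that ties need some care.

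## 2 Related Work

The definitions, hypotheses and theorem of Section 4.1 belong to the source paper, and we keep its numbering. Our second proof retains two of its ideas: comparing a mixed set with the weighted average of its two parts, and applying Jensen's inequality to a random subsampling rate (its Equations 34 and 31).

The closest other work is Jin et al. (2023), who develop the same framework with a different definition, in which the auxiliary training data are subsampled together with the evaluated set. Under that definition, linearity of the risk gives

$$|P\cup Q|\,\epsilon(P\cup Q;\alpha)=|P|\,\epsilon(P|Q;\alpha)+|Q|\,\epsilon(Q|P;\alpha)$$

for disjoint $P,Q$, so their incompatibility hypothesis yields homogeneity directly. This does not prove the theorem considered here, where the auxiliary data are used in full and the identity can fail. We borrow their distinction between smallest minimizers and all minimizers. We know of no earlier statement of the two-sample argument.

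Finally, writing a subsampling error as an average of leave-one-out errors is a classical device. It is the symmetry behind the leave-one-out estimate of Luntz and Brailovsky (1969), and behind the treatment of cross-validation as a U-statistic (Fuchs et al., 2013; Celisse and Mary-Huard, 2018). We derive the instance we need.

## 3 Background and Setting

Let $S$ be a finite set indexing labeled samples $(x_i,y_i)$. It is partitioned into primary samples $S_P$ and noise samples $S_N$. The distributions that produced these samples play no further role.

A subset of $S$ is *homogeneous* if it lies in $S_P$ or in $S_N$, and *mixed* otherwise. Two nonempty sets are *opposite* if one lies in $S_P$ and the other in $S_N$, in either order.

Fix a model family $f_\theta$, a bounded nonnegative loss $L$, and a possibly randomized learner $\mathcal A$. The expected loss on sample $i$ after training on $T$ is

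$$\ell(i|T):=\mathbb E\big[L(f_{\mathcal A(T)}(x_i),y_i)\big].$$

As in the source paper, $T$ may be empty. We omit braces around singletons.

## 4 Separation of Primary and Noise Samples

We begin with the theorem in its original form, then turn to the repaired version.

### 4.1 Separation using two samples

**Definition 4.1 (Expansion error).** Let $U$ be nonempty and $\alpha\in[0,1]$. If $\alpha|U|$ is an integer, set

$$\epsilon(U|T;\alpha):=\frac1{|U|}\,\mathbb E\sum_{i\in U}\ell(i|U'\cup T),$$

where $U'$ consists of $\alpha|U|$ uniform draws from $U$ with replacement. Between consecutive such rates, interpolate linearly. Write $\epsilon(U;\alpha)$ for $\epsilon(U|\emptyset;\alpha)$.

**Definition 4.2 (Incompatibility).** A set $T$ is *$\alpha$-incompatible* with $U$ if $\epsilon(U|T;\alpha)\ge\epsilon(U;\alpha)$, and *strictly* so if the inequality is strict.

**Assumption 4.3 (Behavior of the learner).** For all $U$ and $T$:

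1. The function $\epsilon(U|T;\cdot)$ is convex on $[0,1]$, and $\epsilon(U|T;1)=0$.
2. Incompatibility of $T$ with $U$ at one rate implies incompatibility at every larger rate.

**Property 4.4 (Incompatibility at rate $\alpha$).** Whenever $U$ and $T$ are opposite, $T$ is strictly $\alpha$-incompatible with $U$.

The source paper also calls this incompatibility *complete*, meaning that it passes to nonempty subsets of $T$. Quantifying over all opposite pairs already covers this.

**Theorem 4.5 (Minimizers are homogeneous).** *Suppose Assumption 4.3 holds and Property 4.4 holds for some $\alpha\in[0,1]$. If $S^*$ minimizes $\epsilon(\cdot\,;\alpha)$ over the nonempty subsets of $S$, then $S^*\subseteq S_P$ or $S^*\subseteq S_N$.*

The proof is in Appendix A. The expansion error of a pair is determined by its values at rates $0$, $1/2$ and $1$. For a mixed pair, incompatibility pushes the middle value above the chord.

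**Remark 1** The proof uses neither the minimality of $S^*$ nor Assumption 4.3(2). It therefore shows that Assumption 4.3(1) and Property 4.4 force $S$ itself to be homogeneous. This is a defect in the formal hypotheses and has no bearing on the source paper's experiments. The proof works equally for sampling without replacement, since it only evaluates subsamples of size zero or one.

### 4.2 Separation using leave-one-out losses

The obstruction in Remark 1 is convexity on mixed sets. The original proof never uses this, so we drop it.

Sampling with replacement causes a separate problem. Both draws from $\{a,b\}$ may equal $b$, so zero error at rate $1$ would force a learner that has seen only $b$ to be correct on every $a$. The source paper intends this condition to express memorization, and it treats rate $1$ as training on the whole set (its Remark 2 and the proof of its Proposition 5.1). We adopt that reading.

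**Assumption 4.6 (Repaired hypotheses).** Subsamples in Definition 4.1 are drawn without replacement. Assumption 4.3 holds, except that convexity is required only of $\epsilon(U;\cdot)$ for homogeneous $U$, and part (2) only for opposite pairs.

**Theorem 4.7 (Splitting a mixed set does not increase its error).** *Suppose Assumption 4.6 holds and Property 4.4 holds for $\alpha$. Let $W\subseteq S$ be mixed, with $P=W\cap S_P$ and $Q=W\cap S_N$. Then*

$$|W|\,\epsilon(W;\alpha)\ \ge\ |P|\,\epsilon(P;\alpha)+|Q|\,\epsilon(Q;\alpha).\tag{1}$$

*Hence every smallest minimizer of $\epsilon(\cdot\,;\alpha)$, and in particular a unique minimizer, is homogeneous. Inequality (1) is strict, and every minimizer is homogeneous, in either of the following cases:*

* *(a) $0<\alpha\le 1/2$;*
* *(b) $\alpha>0$, and opposite sets are strictly incompatible at all rates in $[\alpha,1)$.*

The proof is also in Appendix A. Near rate $1$, the expansion error is a multiple of the leave-one-out loss. Incompatibility therefore makes this loss superadditive across the two sides, and averaging over subsets gives (1).

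**Remark 2** Case (a) includes the rate $1/4$ used in the source paper's main experiments. Case (b) spells out the strictness above rate $\alpha$ that the original proof invokes (its Equations 19 and 30).

The last statement is not needed for either theorem. It shows that Theorem 4.7 is not vacuous, and that its conclusion about every minimizer requires some condition such as (a) or (b).

**Proposition 4.8 (Examples).**

1. *For any sizes of $S_P$ and $S_N$, there are data and a learner satisfying Assumption 4.6, and satisfying Property 4.4 at every rate below $1$.*
2. *There are data and a learner satisfying Assumption 4.6 and Property 4.4 at $\alpha=9/14$ for which a mixed set ties for the minimum.*

## 5 Conclusion

The separation theorem for self-expanding sets follows from one convexity inequality on two samples, because its hypotheses exclude mixed data altogether. Under the repaired hypotheses, mixed data are allowed and separation follows from the superadditivity of leave-one-out losses. Neither argument needs nested subsampling or a transfer of incompatibility to smaller rates.

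## References

Anonymous. Defending against backdoor attacks using ensembles of weak learners. Manuscript under double-blind review, n.d.

Alain Celisse and Tristan Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *Journal of Machine Learning Research*, 19:1–54, 2018.

Mathias Fuchs, Roman Hornung, Riccardo De Bin, and Anne-Laure Boulesteix. A U-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203, 2013.

Charles Jin, Melinda Sun, and Martin Rinard. Incompatibility clustering as a defense against backdoor poisoning attacks. In *International Conference on Learning Representations*, 2023. arXiv:2105.03692.

A. Luntz and V. Brailovsky. On estimation of characters obtained in statistical procedure of recognition (in Russian). *Technicheskaya Kibernetica*, 3, 1969.

## A Deferred Proofs

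***Proof of Theorem 4.5.*** Suppose $S^*$ contains some $a\in S_P$ and some $b\in S_N$. The expansion error of a singleton is linear in the rate and vanishes at rate $1$, so

$$\ell(i|i)=0\qquad\text{and}\qquad\epsilon(i|T;\alpha)=(1-\alpha)\,\ell(i|T).\tag{2}$$

Property 4.4 thus forces $\alpha<1$, $\ell(a|b)>\ell(a|\emptyset)$ and $\ell(b|a)>\ell(b|\emptyset)$. A single draw from $W=\{a,b\}$ is $a$ or $b$ with equal probability. Since $\epsilon(W;1)=0$,

$$\epsilon(W;\tfrac12)=\frac{\ell(a|b)+\ell(b|a)}4>\frac{\ell(a|\emptyset)+\ell(b|\emptyset)}4=\frac{\epsilon(W;0)+\epsilon(W;1)}2 .$$

This contradicts the convexity of $\epsilon(W;\cdot)$. ∎

***Proof of Theorem 4.7.*** All errors vanish at rate $1$. Hence Property 4.4 forces $\alpha<1$, and $\ell(i|T)=\epsilon(i|T\setminus i;1)=0$ whenever $i\in T$. For disjoint $V$ and $T$, define the leave-one-out loss

$$\Lambda(V|T):=\sum_{i\in V}\ell\big(i\,|\,(V\setminus i)\cup T\big),\qquad \Lambda(V):=\Lambda(V|\emptyset).$$

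Put $n=|W|$ and $\beta=\max(\alpha,1-1/n)<1$. For nonempty $V\subseteq W$, the function $|V|\,\epsilon(V|T;\cdot)$ is linear on $[1-1/|V|,1]$, with end values $\Lambda(V|T)/|V|$ and $0$. Thus

$$|V|\,\epsilon(V|T;\beta)=(1-\beta)\,\Lambda(V|T).$$

Opposite sets are $\beta$-incompatible because $\beta\ge\alpha$. So every $V\subseteq W$ satisfies

$$\Lambda(V)=\Lambda(V\cap P\,|\,V\cap Q)+\Lambda(V\cap Q\,|\,V\cap P)\ \ge\ \Lambda(V\cap P)+\Lambda(V\cap Q),\tag{3}$$

with trivial equality when $V$ is homogeneous.

We now average (3). Let $B\subseteq W$ be a random set whose size is $\lfloor\alpha n\rfloor$ or $\lceil\alpha n\rceil$, with mean $\alpha n$, and which is uniform given its size. Let $w_k$ be the probability that $B$ equals a given $k$-element subset. For nonempty $U\subseteq W$,

$$\sum_{\emptyset\ne V\subseteq W}w_{|V|-1}\,\Lambda(V\cap U)=\mathbb E\sum_{i\in U\setminus B}\ell(i|B\cap U)=|U|\;\mathbb E\,\epsilon\Big(U;\frac{|B\cap U|}{|U|}\Big).\tag{4}$$

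The first equality is the substitution $V=B\cup\{i\}$. The second holds because $B\cap U$ is uniform given its size and training samples have zero loss.

For $U=W$, the right side of (4) equals $|W|\,\epsilon(W;\alpha)$ by the interpolation rule. For $U=P$ or $U=Q$, it is at least $|U|\,\epsilon(U;\alpha)$ by Jensen's inequality, since each sample lies in $B$ with probability $\alpha$. Summing (3) with weights $w_{|V|-1}$ proves (1).

For strictness, it suffices to find one $V$ of positive weight for which (3) is strict.

* In case (a), let $k=\lceil\alpha n\rceil$, so that $w_k>0$ and $1\le k\le\lceil n/2\rceil$. Take $V=T\cup\{i\}$, where $T$ consists of $k$ samples from the larger of $P,Q$ and $i$ comes from the other. By (2) and Property 4.4, $\Lambda(i|T)>\Lambda(i)$.
* In case (b), inequality (3) is strict for every mixed $V$. Since $0<\alpha n<n$ and $n\ge2$, some $k$ with $1\le k\le n-1$ has $w_k>0$. Take any mixed $V$ of size $k+1$.

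Finally, $|W|=|P|+|Q|$, so by (1) one of the proper subsets $P,Q$ has error at most that of $W$. Its error is strictly smaller when (1) is strict. This gives both statements about minimizers. ∎

***Proof of Proposition 4.8.*** Use distinct inputs, binary labels and the zero-one loss. Any table $\ell(i|T)\in[0,1]$ that vanishes for $i\in T$ comes from a randomized empirical risk minimizer, namely one that mislabels $x_i$ with probability $\ell(i|T)$. Its errors at rate $1$ are zero. It remains to specify $\ell(i|T)$ for $i\notin T$.

(1) Following Laplace's rule of succession, set $\ell(i|T)=(1+t)/(2+|T|)$, where $t$ counts the samples of $T$ opposite to $i$. Let $U$ be homogeneous of size $m$, and let $T$ be empty or opposite to $U$. Then

$$\epsilon(U|T;k/m)=\Big(1-\frac km\Big)\frac{1+|T|}{2+k+|T|},\qquad k=0,\dots,m.$$

For $T=\emptyset$ this equals $\frac1m\big(\frac{m+2}{k+2}-1\big)$, which is convex in $k$. For $k<m$ it is strictly increasing in $|T|$. Interpolation gives the required convexity, and strict incompatibility at every rate below $1$.

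(2) Take $|S_P|=|S_N|=7$. Set $\ell(i|T)=1$ if $|T|\ne9$ and $T$ contains a sample opposite to $i$. Otherwise set $\ell(i|T)=1/2$. For disjoint $U,T$ and every rate $\gamma$, we have $\epsilon(U|T;\gamma)\ge(1-\gamma)/2$, with equality when $U$ is homogeneous and $T=\emptyset$. Thus Assumption 4.6 holds. At $\alpha=9/14$, a subsample of $S$ has exactly nine elements, so the mixed set $S$ attains the minimum $(1-\alpha)/2$.

To check Property 4.4, let $U,T$ be opposite, with $m=|U|\le7$ and $k=\lfloor\alpha m\rfloor$. Since $\alpha m$ is not an integer, both $k$ and $k+1$ have positive interpolation weight. Incompatibility is strict at sample size $j$ whenever $j<m$ and $j+|T|\ne9$. If $k+|T|\ne9$, take $j=k$. Otherwise $k\ge2$, so $m\ge3$ and $m-k>5m/14>1$, and we take $j=k+1$. ∎
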